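# Near-Linear Inapproximability of Learning Programs and Partial MCSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara (FOCS 2022) proved that learning programs on $n$-bit examples is NP-hard when the hypothesis may be $n^{1/(\log\log n)^{O(1)}}$ times larger than the target, and asked whether this factor can be raised to $n^{1-o(1)}$. We prove NP-hardness with the factor $\Omega(n/(\log\log n)^5)$. The labels are noiseless, and the result holds for every constant advantage, even when the examples are given as a truth table. For hypotheses with unbounded running time, a factor $Cn$ under reductions of this kind would collapse the polynomial hierarchy.

When the hypothesis must fit every example, we remove the remaining loss. The partial variants of MCSP, MKTP and MINKT are NP-hard to approximate within $\Omega(\log N)$ on truth tables of length $N$, which improves Hirahara's factor $(\log N)^\epsilon$. All reductions are randomized, many-one, and run in polynomial time.

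## 1 Introduction

We strengthen the inapproximability factors in the two main theorems of Hirahara [Hir22], on learning programs and on partial circuit minimization.

### 1.1 PAC Learning

Suppose that labelled $n$-bit examples are consistent with an efficient program of size $s$. How much longer must a hypothesis be allowed to be before one can be found efficiently? Ko [Ko91] formulated the exact version of this problem, MINLT. Hirahara [Hir22, Theorem 1.1] proved that it is NP-hard even for hypotheses of size $s\cdot n^{1/(\log\log n)^{O(1)}}$. He also showed that the factor $1.01n$, with advantage $1/(5s)$ and a size-expanding reduction, would exclude Heuristica. He posed $n^{1-o(1)}$ as an open problem.

Two later developments are closest to this question.

- Hirahara and Nanashima [HN26] obtain a factor $\ell^{1-o(1)}$ for *agnostic* learning. Their parameter $\ell$ is the advice complexity of sampling, rather than the length of an example.
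- Song, improving a result of OpenAI, proved that binary syndrome decoding of length $m$ is NP-hard to approximate within $m^{1-\epsilon}$ for each fixed $\epsilon>0$ (see [Gao26]). Linear systems give secret sharing schemes, so this is a natural route to the factor $n^{1-\epsilon}$. That route keeps $\epsilon$ fixed, and its examples are too long for a truth table.

Our first theorem answers Hirahara's question with a loss of only $(\log\log n)^5$. The *domain* of a partial function $f$ is $f^{-1}(\{0,1\})$.

**Theorem 1.1.** *There is a constant $c>0$ such that the following holds for every efficiently computable integer $k=k(n)$ with $1\le k\le n/\log^4 n$. Put*
$$G=\frac{c\,n}{k\,(\log\log n)^5}.$$
*Given the truth table of $f\colon\{0,1\}^n\to\{0,1,*\}$ and $s\in\mathbb N$, it is NP-hard under randomized polynomial-time many-one reductions to distinguish these cases.*

**Yes:** *$f$ is consistent with a $\mathrm{poly}(n)$-time program of size $s$, and with a circuit of size $s/\log s$ and depth $O(\log s)$.*

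**No:** *Every program of size $Gs$, whatever its running time, and every circuit of size $Gs/\log s$, agrees with $f$ on less than a $\frac12+2^{-k}$ fraction of the domain.*

The uniform distribution on the labelled domain is easy to sample from the table, so this is also a hardness result for Hirahara's learning problem. The bounds compare as follows.

| Advantage | Factor in [Hir22] | Factor here |
|---|---|---|
| any constant | $n^{\epsilon}$ (Theorem 1.2 there) | $\Omega(n/(\log\log n)^5)$ |
| $n^{-\epsilon}$ | $n^{\epsilon}$ (Theorem 1.2 there) | $n/(\log n)^{1+o(1)}$ |
| $2^{-n^{1-\delta}}$ | $n^{1/(\log\log n)^{O(1)}}$ (Theorem 1.1 there) | $n^{\delta-o(1)}$ |

Appendix A shows that the first row is optimal up to $O((\log\log n)^5)$ for reductions like ours, unless the polynomial hierarchy collapses.

Our instances have $s=2^{\Theta(n)}$, as in [Hir22, Theorem 1.2]. We do not retain two additional features of the instances in [Hir22, Theorem 1.1], namely a linear target and $s=\mathrm{poly}(n)$.

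### 1.2 Meta-Complexity

The problems MCSP\*, MKTP\* and MINKT\* ask for the least circuit size, KT complexity and time-bounded Kolmogorov complexity of a completion of a partial truth table of length $N=2^n$. Hirahara [Hir22, Theorem 1.2] proved that they are NP-hard to approximate within $(\log N)^\epsilon$ for some constant $\epsilon>0$. Larger gaps are known for oracle and conditional variants [HIR23]. For the partial problems themselves we reach the exponent $1$.

**Theorem 1.2.** *There is a constant $c>0$ such that, given the truth table of $f\colon\{0,1\}^n\to\{0,1,*\}$ and $s\in\mathbb N$, it is NP-hard under randomized polynomial-time many-one reductions to distinguish these cases.*

**Yes:** *$f$ is consistent with an $s$-time program of size $s$, and with a circuit of size $s/\log s$ and depth $O(\log s)$.*

**No:** *$f$ is consistent with no program of size $cn\cdot s$ and with no circuit of size $cn\cdot s/\log s$.*

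*Consequently, MCSP\*, $\mathrm{NC}^1$-MCSP\*, MKTP\* and MINKT\* are NP-hard to approximate within $\Omega(\log N)$, and MINLT within $\Omega(n)$.*

## 2 An Overview of the Proofs

We keep the plan of [Hir22]. Each variable of a hard covering problem receives a random key, and an example is an encryption of its label. A cheap solution gives a short decryption program. Conversely, a cheap solution can be extracted from any short predictor.

Our keys are random *affine maps*, and a program may store their values at any points it likes. Its knowledge of a key is then an affine subspace, which costs memory in proportion to its dimension. An affine constraint with $2^\ell$ solutions needs only $\ell+1$ bits of ciphertext. A Fourier argument replaces the Nisan–Wigderson generator in the extraction.

### 2.1 Learning Programs

We need constraints of dimension close to $g$ that are sound against subspaces of dimension $g$. We first obtain soundness with far larger dimension, by encoding the labels of a projection game by their moments. Decoding low-rank moment matrices into few assignments follows Khot and Saket [KS17] and Guruswami, Ren and Tang [GRT26]. Testing by multiplication with a random polynomial follows Dinur and Guruswami [DG15].

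The main step reduces the dimension. Each long vector is stored in a recursive low-degree table, built as in [DFKRS11, DHK15]. As in [DHK15], we fix random points to stop the lists from growing along the recursion. The table restricts a cheating assignment to $2^g$ candidate vectors, which is still too many. We therefore also store a hash of length $4g$. The candidates whose hashes lie in a subspace of dimension $g$ span only $O(g)$ dimensions.

### 2.2 Partial MCSP

For exact consistency, a single violated clause is enough. We use a biased long code, as Dinur, Guruswami, Khot and Regev [DGKR05] do for hypergraph vertex cover. To give a gap $\Omega(n)$ in size $2^{O(n)}$, the code needs an alphabet smaller than $n^2$ and soundness against lists of size $n$. We obtain both by nesting constraints in a tree of constant depth. A random coloring of the tree, adapted from the partition systems of [LY94, Fei98], produces the clauses.

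## 3 Open Problems

**Heuristica.** We do not reach the factor $1.01n$. By Appendix A, going beyond linear factors at constant advantage should require using the running time of the hypothesis.

**Computational learning theory.** Can the factor $(\log\log n)^5$ be removed? Is $n^{1-o(1)}$ possible with $s=\mathrm{poly}(n)$, or with advantage $2^{-n^{\Omega(1)}}$?

**Organization.** Section 4 lists the cited tools. Section 5 defines the covering problem, and Section 6 reduces it to learning. Sections 7 and 8 prove Theorems 1.1 and 1.2.

## 4 Preliminaries

Logarithms are binary, circuits have fan-in two, and "degree" means total degree. As in [Hir22, Definition 4.1], a program has random access to its own description. We reduce from a sufficiently long SAT instance $\varphi$ and write $\nu=\lceil\log|\varphi|\rceil$, so polynomial time means time $2^{O(\nu)}$.

**Lemma 4.1** ([DFKRS11, DHK15]; see [Hir22, Lemma 5.3]). *There is a constant $q$ such that, for every $2^{-\sqrt{\log|\varphi|}}\le\delta\le\frac12$, SAT reduces in polynomial time to a $q$-ary CSP over an alphabet of size $\mathrm{poly}(1/\delta)$. The CSP is satisfiable if $\varphi$ is. Otherwise every assignment satisfies at most a $\delta$ fraction of its constraints.*

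**Lemma 4.2** (Line-point test [AS03], in the form of [HKSS24, Theorem 1.5]). *There is a constant $\eta>0$ such that the following holds for every finite field $\mathbb F$ and all $\epsilon>\epsilon_0>(d/|\mathbb F|)^\eta$. Let $F\colon\mathbb F^m\to\mathbb F$, and give every line a polynomial of degree at most $d$. Suppose that the polynomial of a random line agrees with $F$ at a random point of that line with probability at least $\epsilon$. Then $F$ agrees with some polynomial of degree at most $d$ on at least an $\epsilon-\epsilon_0$ fraction of $\mathbb F^m$.*

**Lemma 4.3.**

1. [NN93] *There is an efficiently computable generator with output in $\mathbb F_2^m$ and seed length $O(\log(m/\epsilon))$ under which every nontrivial character has bias at most $\epsilon$. Its output lies in a given affine subspace of codimension $r$ with probability at most $2^{-r}+\epsilon$.*
2. (Powers of the Margulis expander; see [HLW06].) *On $\{0,1\}^{2m}$ there is a regular graph of constant degree in which a random walk with $k$ vertices stays inside any given set of density at most $1/4$ with probability at most $2^{-k}$. Neighbors are computable in time $\mathrm{poly}(m)$, and by circuits of size $\mathrm{poly}(m)$ and depth $O(\log m)$.*
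3. ([Uhl92]; see [Hir22, Lemma 8.2].) *Any Boolean function on $m$ bits can be evaluated at $\mathrm{poly}(m)$ inputs by one circuit of size $O(2^m/m)$ and depth $O(m)$.*

## 5 The Minimum Subspace Assignment Problem

The *rank* of an affine subspace $A$ over $\mathbb F_2$ is $\operatorname{rk}A=1+\dim A$. We regard $\emptyset$ as an affine subspace of rank $0$.

**Definition 5.1.** An *instance* consists of variables $v\in V$, with dimensions $d_v\ge0$ and integer weights $w(v)\ge1$ given in unary, and a multiset $\Phi$ of clauses.

- A *term* is a tuple of variables $(v_1,\dots,v_r)$, $r\ge0$, with an affine subspace $A\subseteq\prod_i\mathbb F_2^{d_{v_i}}$. It is *nonempty* if $A$ is.
- A *clause* is a list of one or more terms. Its *width* is the sum of their ranks.
- An *assignment* chooses an affine subspace $W_v\subseteq\mathbb F_2^{d_v}$ for each $v$. Its *cost* is $\sum_vw(v)\operatorname{rk}W_v$. It is *simple* if all ranks are at most $1$.
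- A term is *satisfied* if $A\cap\prod_iW_{v_i}\ne\emptyset$. A clause is satisfied if one of its terms is.

When all dimensions are zero, the variables are Boolean and the clauses are monotone DNFs. This is the DNF case of the problem CMMSA of [Hir22], except that width counts terms rather than literals.

Each of the next two theorems provides a randomized polynomial-time reduction that outputs an instance with nonempty terms and a threshold $\theta$. If $\varphi$ is satisfiable, a simple assignment of cost at most $\theta$ satisfies all clauses. If $\varphi$ is unsatisfiable, the stated soundness holds with probability $1-o(1)$.

**Theorem 5.2.** *For every integer $g$ with $\log^3\nu\le g\le\nu/(\log\log\nu)^4$, there is such a reduction with width $O(g(\log\log\nu)^4)$ and $O(\log\log\nu)$ variables per term. Its soundness is that every assignment of cost at most $G\theta$ satisfies at most $1/16$ of the clauses, where $G=\Omega(g/\log\log\nu)$. All constants are independent of $g$.*

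**Theorem 5.3.** *There is such a reduction with width $O(\nu)$. Its soundness is that no assignment of cost at most $G\theta$ satisfies all clauses, where $G=\Omega(\nu)$.*

## 6 A Subspace Extraction Lemma

**Lemma 6.1.** *For every constant $C_0$ there are constants $C_1,c_1>0$ and a randomized $2^{O(\nu)}$-time algorithm as follows. Its input is an instance of size at most $2^{C_0\nu}$ with nonempty terms and width at most $\ell$, a threshold $1\le\theta\le2^{C_0\nu}$, and an integer $k\ge1$ with $k(\ell+\log\nu)\le C_0\nu$. It outputs a partial function $f$ on $n=C_1\nu$ bits and a number $s=2^{\Theta(n)}$.*

**Completeness:** *Suppose that a simple assignment of cost at most $\theta$ satisfies all clauses. Then $f$ is consistent with a circuit of size $s/\log s$ and depth $O(\log s)$. It is also consistent with a program of size $s$ that runs in time $r\cdot\mathrm{poly}(n)\le s$, where $r\geq 1$ bounds the number of variables in a term.*

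**Soundness:** *For each $G\ge1$, the following hold with probability $1-o(1)$.*

*(a) If no assignment of cost at most $G\theta$ satisfies all clauses, then no program of size $c_1Gs$ is consistent with $f$.*

*(b) If every such assignment satisfies at most $1/16$ of the clauses, then every program of size $c_1Gs$ agrees with $f$ on less than a $\frac12+2^{-k}$ fraction of the domain.*

*Proof.* Round the weights up to powers of two. Duplicate some clauses once, so that $|\Phi|$ is a power of two. This replaces $\theta$ by $2\theta$ in the completeness hypothesis and $1/16$ by $1/8$ in (b).

**Construction.** Let $\lambda=\nu^2$ and $J=2^{C'\nu}$, where $C'$ is a large constant. For each $v$ and each $j\in\mathbb Z_{Jw(v)}$, choose an independent uniformly random affine map
$$K_{v,j}\colon\mathbb F_2^{d_v}\to\mathbb F_2^\lambda .$$
A *copy* is an element $c\in\mathbb Z_{Jw_{\max}}$, and $K_{v,c}$ means $K_{v,\,c\bmod Jw(v)}$. Place the graph of Lemma 4.3(2) on the set of pairs (copy, clause), doubling $J$ if necessary.

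Put $\zeta=2^{-k-k\ell}$. Take a generator of bias $\zeta^2/2$ whose output $\rho(z)$ consists of blocks $\rho_{i,o}(z)\in\mathbb F_2^\lambda$, for $i\in[k]$ and $o\in[2^{C_0\nu}]$. Its seed $z$ has length $O(\nu)$, with a constant independent of $C'$. Number the variable occurrences in each clause, and write $v_o$ for the variable at occurrence $o$. Fix an affine basis of every term.

An example is determined by a walk $\pi=((c_i,\mathcal C_i))_{i\le k}$, a seed $z$, and bits $b_1,\dots,b_k$. For each $i$, each term $A$ of $\mathcal C_i$, and each basis point $a=(a_o)_o$ of $A$, the ciphertext $e$ contains the bit
$$b_i+\sum_{o\text{ in this term}}\big\langle K_{v_o,c_i}(a_o),\ \rho_{i,o}(z)\big\rangle .\tag{1}$$
Define $f(\pi,z,e)=\sum_ib_i$. Inputs are padded with zeros to length $n=C_1\nu$, and $f$ is $*$ elsewhere. For fixed $(\pi,z)$, the map $b\mapsto e$ is injective. Thus $f$ is well defined, and uniform $(\pi,z,b)$ gives a uniform point of its domain.

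Expression (1) is affine in $a$. Hence the sum of an odd number of a term's ciphertext bits is the value of (1) at a point of $A$, and every point of $A$ arises in this way.

**Completeness.** For each $v$ with $W_v=\{a_v\}$, store all the values $K_{v,j}(a_v)$. This takes at most $2\lambda J\theta$ bits. A satisfied term of $\mathcal C_i$ then reveals $b_i$.

The program also stores a table of the generator and, for each clause, a satisfied term, the ciphertext bits to add, and the addresses of the relevant keys. These tables have at most $\sqrt J$ bits when $C'$ is large. The running time is $r\cdot\mathrm{poly}(n)\le J$.

The circuit computes the walk in depth $O(k\log n)=O(n)$. For each $v$ with $W_v\neq\emptyset$, it retrieves $K_{v,c_i}(a_v)$ for all $i$ by Lemma 4.3(3), using $O(\lambda Jw(v)/\log J)$ gates. Each $b_i$ is an affine function of the retrieved bits. Its coefficients depend only on $\mathcal C_i$, $z$ and the $i$-th part of $e$, so brute force finishes the computation with at most $\sqrt J$ gates and depth $O(n)$. We take $s$ to be a large constant multiple of $\lambda J\theta$.

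**Soundness.** Regard a program $M$ as a total Boolean function, assigning $0$ where it gives no Boolean output. For each $\pi$ and $z$, expand it in the unpadded ciphertext:
$$(-1)^{M(\pi,z,e)}=\sum_\alpha\widehat M_{\pi,z}(\alpha)(-1)^{\langle\alpha,e\rangle}.$$
Let $\Xi(\pi,\alpha)$ be the set of vectors $\xi$ with
$$\mathbb E_z\big[\widehat M_{\pi,z}(\alpha)(-1)^{\langle\xi,\rho(z)\rangle}\big]\ge\zeta.$$
If this set has $m$ elements, Cauchy–Schwarz gives $(m\zeta)^2\le m+m^2\zeta^2/2$. Therefore $m\le2/\zeta^2$.

Whenever $\alpha$ has odd weight on a term $A$ of $\mathcal C_i$, it selects a point $a\in A$. For each $\xi\in\Xi(\pi,\alpha)$ and each occurrence $o$ in that term, say that $M$ *guesses* that $K_{v_o,c_i}(a_o)=\xi_{i,o}$. In total $M$ makes $2^{O(n)}$ guesses, and these guesses do not depend on the keys. Let $W_{v,j}$ be the affine hull of the points at which $K_{v,j}$ is guessed correctly.

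Put $X=\lfloor JG\theta/8\rfloor$. If $\sum_{v,j}\operatorname{rk}W_{v,j}\ge X$, then there are $X$ correct guesses whose points are affinely independent within each key. A random affine map takes independent uniform values at such points. So this event has probability at most $2^{O(n)X-\lambda X}\le2^{-0.9\lambda X}$. By a union bound, with probability $1-o(1)$ it occurs for no program of size at most $\lambda X/2=\Omega(Gs)$.

Fix such keys and such a program. Copy $c$ has the assignment $W^c=(W_{v,\,c\bmod Jw(v)})_v$, and
$$\mathbb E_c\,\mathrm{cost}(W^c)=\frac1J\sum_{v,j}\operatorname{rk}W_{v,j}<\frac{G\theta}8.\tag2$$
Call $(c,\mathcal C)$ *satisfied* if $W^c$ satisfies $\mathcal C$.

We claim that if $M$ has correlation at least $2^{-k}$ with $f$ on a walk $\pi$, then every vertex of $\pi$ is satisfied. Averaging over $b$ removes every $\alpha$ except those with odd weight on each of the $k$ clauses. Hence one such $\alpha$ has
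$$\mathbb E_z\big[\widehat M_{\pi,z}(\alpha)(-1)^{\langle\alpha,e^0\rangle}\big]\ge\zeta,$$
where $e^0$ is the ciphertext for $b=0$. By (1), $\langle\alpha,e^0\rangle=\langle\xi,\rho(z)\rangle$, where $\xi_{i,o}$ is the sum of $K_{v_o,c_i}(a_o)$ over the basis points that $\alpha$ selects in the term containing $o$. Thus $\xi\in\Xi(\pi,\alpha)$. Each $\mathcal C_i$ has a term on which $\alpha$ is odd, and all guesses made from $\xi$ for that term are correct. This proves the claim.

By (2), at most $1/8$ of the copies have cost above $G\theta$. In case (a), some pair is unsatisfied, so $M$ makes an error on every walk that starts there. In case (b), the satisfied pairs have density at most $1/4$. At most a $2^{-k}$ fraction of the walks stay among them, so the overall correlation is less than $2^{1-k}$. ∎

## 7 NP-Hardness of Learning Programs

### 7.1 A Surface Test for Lists

Fix distinct $\alpha_1,\dots,\alpha_j\in\mathbb F$. Given $z_1,\dots,z_j\in\mathbb F^m$, let $\Gamma_0$ be the curve of degree less than $j$ with $\Gamma_0(\alpha_i)=z_i$. A *surface through* these points is a map
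$$\Gamma(x,y)=\Gamma_0(x)+\prod_i(x-\alpha_i)\cdot u+y\,u',\qquad u,u'\in\mathbb F^m,\ u'\ne0.$$
The *surface experiment* chooses $p\in\mathbb F^m$, $u'\neq 0$, $x^*\notin\{\alpha_1,\dots,\alpha_j\}$ and $y^*$ uniformly and independently. It then takes the unique $u$ with $\Gamma(x^*,y^*)=p$. Note that $u,u',x^*,y^*$ are also uniform and independent.

**Lemma 7.1.** *There is an integer $C\ge10$ with the following property. Let $L\ge2$, $1\le d,j\le L$ and $|\mathbb F|\ge L^C$. Give each point $p$ a list $\mathcal L_p\subseteq\mathbb F$ of size at most $L$. Then there is a set $\mathcal P$ of at most $8L^4$ polynomials of degree at most $d$ for which the following holds.*

*Take any $z_1,\dots,z_j$, and give each surface through them a list $\mathcal L_\Gamma$ of at most $L$ bivariate polynomials of degree at most $d$. With probability at least $1-1/L$ in the surface experiment:*

1. *the members of $\mathcal P$ have distinct values at $p$;*
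2. *every $a\in\mathcal L_\Gamma$ with $a(x^*,y^*)\in\mathcal L_p$ equals $P\circ\Gamma$ for some $P\in\mathcal P$.*

*Proof.* Let $\mathcal P$ consist of the polynomials of degree at most $d$ with $P(p)\in\mathcal L_p$ on at least a $1/(4L^3)$ fraction of the points. Suppose it had $8L^4$ members. On average over $p$, at least $2L$ of these would take a value in $\mathcal L_p$. By Schwartz–Zippel, this average is at most $L+(8L^4)^3d/|\mathbb F|<2L$. Hence $|\mathcal P|<8L^4$.

Put $\mathcal L'_p=\mathcal L_p\setminus\{P(p):P\in\mathcal P\}$. We claim that the probability that some $a\in\mathcal L_\Gamma$ has $a(x^*,y^*)\in\mathcal L'_p$ is less than $1/(2L)$.

Otherwise, choose $F(p)\in\mathcal L'_p$ and $a_\Gamma\in\mathcal L_\Gamma$ at random, using $p_1^{d+1}$ and $0$ respectively when the lists are empty. For some such choice and some fixed $x^*$, we have $a_\Gamma(x^*,y^*)=F(p)$ with probability at least $1/(2L^3)$. The map $y\mapsto\Gamma(x^*,y)$ is a uniformly random parametrized line. Keep the best parametrization of each line, and apply Lemma 4.2 with $\epsilon_0=1/(8L^3)$. We get a polynomial $P$ of degree at most $d$ that agrees with $F$ on at least a $3/(8L^3)$ fraction of the points. It agrees with $p_1^{d+1}$ on at most a $(d+1)/|\mathbb F|\le1/(8L^3)$ fraction. So $P(p)\in\mathcal L'_p$ on at least a $1/(4L^3)$ fraction. Then $P\in\mathcal P$, which contradicts the definition of $\mathcal L'_p$.

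Given $\Gamma$, the pair $(x^*,y^*)$ is uniform. Thus, except with probability $8L^5dj/(|\mathbb F|-j)$, the equality $a(x^*,y^*)=P(p)$ implies $a=P\circ\Gamma$ for all $a\in\mathcal L_\Gamma$ and $P\in\mathcal P$. Item 1 fails with probability at most $64L^8d/|\mathbb F|$. For large $C$, the three errors sum to at most $1/L$. ∎

### 7.2 An Instance of Large Dimension

Let $\mathcal R_t$ be the space of functions $\mathbb F_2^D\to\mathbb F_2$ of degree at most $t$. For a linear functional $\Lambda$ on $\mathcal R_{2t}$, its *moment rank* is the rank of the bilinear form $(h,h')\mapsto\Lambda(hh')$ on $\mathcal R_t$. Write $\mathrm{ev}_a(h)=h(a)$.

**Lemma 7.2.** *Let $t$ be even and $\chi\in\mathcal R_t$. Suppose that $\Lambda$ vanishes on $\chi\mathcal R_t$ and has moment rank $r<2^{t/2}$. Then the restriction of $\Lambda$ to $\mathcal R_t$ is a sum of at most $r$ evaluations at zeros of $\chi$.*

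*Proof.* We use induction on $r$, and may assume that $\Lambda$ is nonzero on $\mathcal R_t$. Call a subcube $Q$ *live* if $h\mapsto\Lambda(1_Qh)$ is nonzero on $\mathcal R_t$.

Consider disjoint live subcubes $Q_i$ of codimension at most $t/2$. By splitting a monomial, choose $h_i,h'_i\in\mathcal R_{t/2}$ with $\Lambda(1_{Q_i}h_ih'_i)=1$. The matrix $\big(\Lambda(1_{Q_i}h_i\cdot1_{Q_j}h'_j)\big)_{i,j}$ is the identity, so there are at most $r$ such subcubes.

Repeated splitting into two live halves therefore cannot reach depth $t/2$ on every branch. So there is a live $Q$ of codimension less than $t/2$ such that, for each coordinate $i$, exactly one half $Q\cap\{x_i=a_i\}$ is live. This defines a point $a$, and $\Lambda(1_Q(x_i+a_i)h)=0$ for all $i$ and all $h\in\mathcal R_t$. Every $h\in\mathcal R_t$ has the form $h(a)+\sum_i(x_i+a_i)h_i$ with $h_i\in\mathcal R_t$. Since $Q$ is live, it follows that
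$$\Lambda(1_Qh)=h(a)\qquad\text{for all }h\in\mathcal R_t.$$
Taking $h=\chi$ gives $\chi(a)=0$. Comparing $h=1$ with $h=1_Q$ gives $a\in Q$.

The radical of the form of $\Lambda+\mathrm{ev}_a$ contains the radical for $\Lambda$. It also contains $1_Q$, which the latter does not. Apply the induction hypothesis to $\Lambda+\mathrm{ev}_a$. ∎

**Lemma 7.3.** *SAT reduces in polynomial time to an instance in which every clause has two terms, every term has two variables, and every variable has dimension $\Delta=2^{O(\log^2\nu)}$. If $\varphi$ is satisfiable, some choice of one point per variable satisfies all clauses. Otherwise, every assignment with all ranks at most $2\nu$ satisfies an $o(1)$ fraction.*

*Proof.* **A projection game.** Let $L=\nu^4$, and apply Lemma 4.1 with $\delta=L^{-5}$. Embed the alphabet in a field $\mathbb F$ of characteristic two with $L^C\le|\mathbb F|\le\nu^{O(1)}$. Identify the CSP variables with points of $H^m$, where $H\subseteq\mathbb F$, $|H|=\nu$ and $m=O(\nu/\log\nu)$. Put $d=qm\nu\le L$.

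A left vertex $u=(\psi,\Gamma)$ consists of a constraint and a surface through its $q$ variables. Its labels are the bivariate polynomials of degree at most $d$, viewed as vectors in $\mathbb F_2^D$ with $D=\nu^{O(1)}$. A label is *valid* if its values at the points $(\alpha_i,0)$ satisfy $\psi$. Validity depends on $O(\log\nu)$ linear forms, so the valid labels are the zeros of a function $\chi_u$ of degree $O(\log\nu)$.

A random edge is obtained by choosing $\psi$ and running the surface experiment. It joins $u$ to $p$ and carries the linear map $\pi(a)=a(x^*,y^*)$. There are $2^{O(\nu)}$ edges.

If $\varphi$ is satisfiable, the low-degree extension of a satisfying assignment gives valid labels that agree on every edge. Suppose instead that $\varphi$ is unsatisfiable. Take any lists $\mathcal L_u$ of valid labels and any lists $\mathcal L_p\subseteq\mathbb F$, all of size at most $L$. Each $P\in\mathcal P$ in Lemma 7.1 satisfies at most a $\delta$ fraction of the constraints, so
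$$\Pr[\pi(\mathcal L_u)\cap\mathcal L_p\ne\emptyset]\le1/L+8L^4\delta=o(1).\tag3$$

**The instance.** Choose an even $t=O(\log\nu)$ with $t\ge\deg\chi_u$ for all $u$, $t\ge\log|\mathbb F|$, and $2^{t/2}>3\nu$. Variable $u$ holds a functional $\Lambda$ on $\mathcal R_{2t}$. Variable $p$ holds a vector $\mu\in\mathbb F_2^{\mathbb F}$. Pad both to a common dimension $\Delta$.

Take a generator of bias $2^{-3\nu}$ with values $h_0\in\mathcal R_t$. For each edge and each seed, form a clause with the following term for each $\beta\in\{0,1\}$:
$$\Lambda(1)=1,\qquad\Lambda(\chi_u\mathcal R_t)=0,\qquad\Lambda\big((h_0+\beta)\mathcal R_t\big)=0,\qquad\mu_b=\Lambda(1_{\pi=b})\quad(b\in\mathbb F).$$
For completeness, give $u$ the functional $\mathrm{ev}_a$ of its label $a$, and give $p$ the unit vector of its label. The term with $\beta=h_0(a)$ is satisfied.

**Soundness.** Consider the elements of $W_u$ that vanish on $\chi_u\mathcal R_t$ and have moment rank at most $3\nu$. At most $2\nu$ of them span all the others. By Lemma 7.2, there is a list $\mathcal L_u$ of at most $6\nu^2$ valid labels such that each of these elements is, on $\mathcal R_t$, a sum of evaluations at points of $\mathcal L_u$.

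Let $\mathcal L_p$ be the union of the supports of the vectors in $W_p$ of weight at most $6\nu^2$. Choosing a basis among these vectors shows that $|\mathcal L_p|\le12\nu^3\le L$.

Fix an edge. If $\Lambda$ has moment rank above $3\nu$, then $h_0+\beta$ lies in its radical with probability at most $2^{1-3\nu}$. We have $|W_u|\le2^{2\nu}$. So, except with probability $2^{2-\nu}$, every solution $(\Lambda,\mu)\in W_u\times W_p$ of either term has moment rank at most $3\nu$.

For such a solution, $\Lambda=\sum_{a\in T}\mathrm{ev}_a$ on $\mathcal R_t$, with $T\subseteq\mathcal L_u$ of odd size. Thus $\mu$ is nonzero and supported on $\pi(T)$. Its support also lies in $\mathcal L_p$. Now apply (3). ∎

### 7.3 Tables for Long Polynomials

For the rest of this section, let $g$ be as in Theorem 5.2, and put
$$L=2^g,\qquad\mathbb K=\mathbb F_{2^{Cg}},\qquad\tau=\lceil\log\log2\Delta\rceil=O(\log\log\nu).$$

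**Lemma 7.4.** *There is a* table *of $2^{O(\tau^2g)}$ variables with the following procedure for* opening *it at two points $\xi_1,\xi_2\in\mathbb K$. The procedure uses independent uniform choices $\omega,\omega'$ from sets of size $2^{O(\tau g)}$. It nonadaptively reads $\tau+1$ variables of total dimension $O(\tau^4g)$, imposes linear checks, and outputs two elements of $\mathbb K$ that are linear in the values read.*

1. *For each $F\in\mathbb K[X]$ of degree at most $2\Delta$, the table can be filled so that every opening passes and outputs $F(\xi_1),F(\xi_2)$.*
2. *Suppose that each variable has a list of at most $L$ values. Then there are sets $\mathcal F(\omega)$ of at most $L$ polynomials of degree at most $L$ with this property. For all $\xi_1,\xi_2$, with probability at least $1-\tau/L$, every passing choice from the lists outputs $F(\xi_1),F(\xi_2)$ for some $F\in\mathcal F(\omega)$.*

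*Proof.* Put $B=4(\tau+1)$, $\Delta_0=2\Delta$, $h_i=\lfloor\sqrt{\Delta_i}\rfloor+1$ and $\Delta_{i+1}=B(h_i-1)$. By induction, $\Delta_i\le B^2\Delta_0^{2^{-i}}$. In particular $\Delta_\tau\le2B^2$.

A level-$i$ table encodes a bivariate polynomial $a$ of degree at most $\Delta_i$, and is opened at $i+2$ points. At level $\tau$, a single variable holds the $O(\tau^4)$ coefficients of $a$.

For $i<\tau$, write $a(x,y)=P(x,x^{h_i},y,y^{h_i})$, where $P$ has individual degrees below $h_i$. The table has a variable holding $P(p)$ for each $p\in\mathbb K^4$. For each surface $\Gamma$ through $i+2$ points, it also contains a level-$(i+1)$ table for $P\circ\Gamma$, whose degree is at most $\Delta_{i+1}$.

To open the table, map the requested points into $\mathbb K^4$ by $(x,y)\mapsto(x,x^{h_i},y,y^{h_i})$. Run the surface experiment on their images, and call its random point $p_i$. Open the table of $\Gamma$ at the points $(\alpha_j,0)$ and at $(x^*,y^*)$. Check the last value against the variable at $p_i$, and output the other values.

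Let $\omega=(p_0,\dots,p_{\tau-1})$, and let $\omega'$ consist of all other random choices. Use the level-$0$ table with $a(x,y)=F(x)$, opened at $(\xi_1,0)$ and $(\xi_2,0)$. A surface is described by $O(\tau)$ field elements, so the size bounds and item 1 follow.

For item 2, put $d_\tau=\Delta_\tau$ and $d_i=h_id_{i+1}$. Then
$$d_0\le2B^2(2B)^\tau\Delta_0=2^{O(\log^2\nu)}\le L.$$
We prove the analogue of item 2 at level $i$ by downward induction. It has bivariate polynomials of degree at most $d_i$, lists depending only on $(p_i,\dots,p_{\tau-1})$, and error $(\tau-i)/L$. Level $\tau$ is immediate.

At level $i$, apply Lemma 7.1 with $d=d_{i+1}$ to the lists of the point variables, obtaining $\mathcal P$. If the members of $\mathcal P$ have distinct values at $p_i$, take the list
$$\{P(x,x^{h_i},y,y^{h_i}):P\in\mathcal P,\ P(p_i)\in\mathcal L_{p_i}\}.$$
Otherwise take the empty list. In both cases there are at most $L$ elements.

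For each outcome of the level-$i$ experiment, the induction hypothesis applies to the table of $\Gamma$. Except with probability $(\tau-i-1)/L$, every passing output of that table is explained by a polynomial in its list.

For each fixed $(p_{i+1},\dots,p_{\tau-1})$, those lists are fixed, so Lemma 7.1 applies to them. Except with probability $1/L$, an explaining polynomial that passes the check at $p_i$ equals $P\circ\Gamma$, with $P$ as in the displayed list. Its values at the points $(\alpha_j,0)$ are the required ones. Finally, set $y=0$ in the level-$0$ list. ∎

### 7.4 Reducing the Dimension

*Proof of Theorem 5.2.* Call the instance of Lemma 7.3 the *outer* instance.

**Hash functions.** Let $\mathcal S\subseteq\mathbb F_2^\Delta$ have size at most $2^g$. An affine map $H\colon\mathbb F_2^\Delta\to\mathbb F_2^{4g}$ is *bad* for $\mathcal S$ if it maps some $2g$ affinely independent points of $\mathcal S$ into an affine subspace of rank at most $g$. In that case, in some order, the last $g$ images lie in the affine hull of the first $g$. A random $H$ is therefore bad with probability at most $2^{2g^2}2^{-3g^2}=2^{-g^2}$.

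Choose $Z=2^{2g}$ independent random affine maps $H_z$. There are at most $2^Z$ sets $\mathcal S$. For each one, the probability that more than $Z/g$ of the maps are bad is at most $2^{Z-gZ}$. So with probability $1-o(1)$, every $\mathcal S$ has at most a $1/g$ fraction of bad maps. We assume this in the soundness proof.

**Linear systems as polynomial identities.** Fix an outer term $A$ on variables $(u,v)$ and an index $z$. Write the conditions
$$(x_u,x_v)\in A,\qquad H_z(x_u)=y_u,\qquad H_z(x_v)=y_v\tag4$$
as at most $L$ equations $E_j(x_u,x_v)=e_j(y_u,y_v)$, indexed from $j=0$. Here $E_j$ is linear, $e_j$ is affine, and all coefficients are in $\mathbb F_2$.

We express an inner product as one coefficient of a polynomial product, as in [BCCGP16]. For $\rho\in\mathbb K$, write
$$\sum_j\rho^jE_j=\sum_{0\le i<\Delta}(c_{u,i}x_{u,i}+c_{v,i}x_{v,i}),\qquad\Omega_u=\sum_{0\le i<\Delta}c_{u,i}X^{\Delta-i},$$
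and define $\Omega_v$ in the same way. For polynomials $F_u,F_v$, put
$$U(X)=F_u\Omega_u+F_v\Omega_v+X^\Delta\sum_j\rho^je_j(y_u,y_v).$$
Let $[F]\in\mathbb K^\Delta$ denote the first $\Delta$ coefficients of $F$. The coefficient of $X^\Delta$ in $U$ is
$$\sum_j\rho^j\big(E_j([F_u],[F_v])+e_j(y_u,y_v)\big).\tag5$$
Let $\gamma$ generate $\mathbb K^\times$, and consider the identity
$$U(X)=S(\gamma X)+\gamma^\Delta S(X).\tag6$$
If (6) holds for any polynomial $S$, then (5) is zero. Conversely, suppose that (5) is zero and $\deg U\le2\Delta$. Then $S=\sum_{i\ne\Delta}U_iX^i/(\gamma^i+\gamma^\Delta)$, summed over $i\le 2\Delta$, satisfies (6).

**The new instance.** It has three kinds of variables:

- a table from Lemma 7.4 for each outer variable $v$;
- a variable $(v,z)$ of dimension $4g$ for each $v$ and $z$;
- a table for each triple $(A,z,\rho)$, where $A$ is a term of an outer clause.

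There is a new clause for each outer clause and each choice of $z,\rho,\xi,\omega,\omega'$, where $\xi\in\mathbb K$. It has one term for each of the two outer terms $A$.

The new term opens the tables of $u$ and $v$ at $(\xi,\xi)$, obtaining claimed values of $F_u(\xi)$ and $F_v(\xi)$. It opens the table of $(A,z,\rho)$ at $(\xi,\gamma\xi)$, obtaining claimed values of $S$. It reads $y_u$ and $y_v$ from $(u,z)$ and $(v,z)$. It requires all openings to pass and (6) to hold at $X=\xi$. Every opening uses the same $\omega,\omega'$.

These conditions are affine over $\mathbb F_2$. They have a solution: take $F_u=F_v=0$ and a suitable constant $S$. The width is $O(\tau^4g)$, each clause has $6\tau+10$ occurrences, and the size is $2^{O(\nu+\tau^2g)}=2^{O(\nu)}$. Weight each variable by its number of occurrences, deleting unused variables, and put $\theta=(6\tau+10)|\Phi|$.

**Completeness.** Let $(x_v)$ satisfy the outer instance. Encode $F_v=\sum_ix_{v,i}X^i$ in the table of $v$, and give $(v,z)$ the value $H_z(x_v)$. For each satisfied outer term, encode the polynomials $S$ given by (6). Fill the other tables arbitrarily. This satisfies every clause at cost $\theta$.

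**Soundness.** Let $W$ have cost at most $g|\Phi|/20=\Omega(g/\tau)\,\theta$. Variables of rank above $g$ occur in at most $1/20$ of the clauses. Make their subspaces empty. It suffices to show that the resulting assignment satisfies an $o(1)$ fraction of the clauses.

Every variable now has at most $L$ values. Lemma 7.4 supplies lists $\mathcal F_v(\omega)$ and $\mathcal F_{A,z,\rho}(\omega)$. Fix an $\mathbb F_2$-linear map $\iota\colon\mathbb K\to\mathbb F_2$ with $\iota(1)=1$, applied coordinatewise, and put
$$\mathcal S_v(\omega)=\{\iota([F]):F\in\mathcal F_v(\omega)\}.$$
For each $(\omega,z)$, define an outer assignment $W'$. If $H_z$ is bad for $\mathcal S_v(\omega)$, let $W'_v=\emptyset$. Otherwise let $W'_v$ be the affine hull of
$$\{x\in\mathcal S_v(\omega):H_z(x)\in W_{(v,z)}\}.$$
All ranks in $W'$ are below $2g\le2\nu$. The outer clause is independent of $(\omega,z)$, so by Lemma 7.3 it is satisfied by $W'$ with probability $o(1)$.

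For each term of a random new clause, consider four exceptional events.

1. One of its openings is not explained by the corresponding list. This has probability at most $3\tau/L$.
2. The map $H_z$ is bad for $\mathcal S_u(\omega)$ or $\mathcal S_v(\omega)$. This has probability at most $2/g$.
3. Some listed tuple $(F_u,F_v,y_u,y_v)$ violates an equation $E_j([F_u],[F_v])=e_j(y_u,y_v)$ but makes (5) zero. There are at most $L^4$ tuples, and they do not depend on $\rho$. The probability is at most $L^5/|\mathbb K|$.
4. Some listed tuple, together with a listed $S$, violates the identity (6) but satisfies it at $\xi$. There are at most $L^5$ choices, and they do not depend on $\xi$. The probability is at most $2L^6/|\mathbb K|$.

These probabilities sum to $o(1)$. If none of the events occurs and the term is satisfied, then some listed tuple satisfies all the equations of (4) over $\mathbb K$. Applying $\iota$ gives a solution of (4) over $\mathbb F_2$ with $x_u\in W'_u$ and $x_v\in W'_v$. Hence $W'$ satisfies the outer clause, which has probability $o(1)$. ∎

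*Proof of Theorem 1.1.* Take $n=C_1\nu$, $k=k(n)$ and $g=\lfloor\nu/(k(\log\log\nu)^4)\rfloor$. For large $\nu$ we have $g\ge\log^3\nu$. The instance of Theorem 5.2 meets the hypotheses of Lemma 6.1 with an absolute constant $C_0$, so $C_1$ does not depend on $k$. Completeness and part (b) of that lemma give the Yes case and the bound for programs.

A circuit of size $Gs/\log s$ can be described by a program of size $O(Gs)$. Decreasing $c$ therefore gives the bound for circuits. ∎

## 8 NP-Hardness of Partial MCSP

### 8.1 Nesting Constraints

**Lemma 8.1.** *There are positive integers $r,C_2$ such that, for every integer $h$ with $\omega(1)\le h\le\nu$, SAT reduces in randomized polynomial time to an $r$-ary CSP over $[h^4]$ with at most $h^{C_2}$ satisfying tuples per constraint. The CSP is satisfiable if $\varphi$ is. Otherwise, with probability $1-o(1)$, any lists of at most $h^3$ values per variable contain a satisfying tuple for at most a $1/h$ fraction of the constraints.*

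*Proof.* Apply Lemma 4.1 with $\delta=h^{-4q-1}$. The alphabet $\Sigma$ has size at most $h^c$ for an integer constant $c$. Choose a random map $E\colon\Sigma\to[h^4]^{2c}$. Replace each variable by the $2c$ coordinates of its encoding, and let each constraint accept the encodings of its satisfying tuples.

The probability that some product of $2c$ sets of size $h^3$ contains the encodings of $h^4$ symbols is at most
$$h^{8ch^3}\cdot h^{ch^4}\cdot h^{-2ch^4}=o(1).$$
Outside this event, lists of size $h^3$ induce lists of fewer than $h^4$ symbols for the original variables. Choosing a random symbol from each list shows that the fraction in question is at most $h^{4q}\delta=1/h$. ∎

Let $h$ be the least integer with $h^{9C_2}\ge\nu$, and set
$$D=4C_2,\qquad\kappa=h^{9C_2}=\Theta(\nu),\qquad R=h^{17C_2}=\kappa^{17/9}.$$

Define a random tree of depth $D$ as follows. A node at depth $j$ carries a sequence $\mathbf v$ of $j$ CSP variables. Its *labels* are the strings $y\in[h^4]^j$, so the root has only the empty label. An internal node independently samples ten constraints, its *checks*. For each check and each of the $r$ variables $v$ in it, the node has a child carrying $\mathbf vv$.

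Suppose that each sequence $\mathbf v$ of length $D$ has a list $T_{\mathbf v}$ of labels. A label *survives* at a leaf if it belongs to the leaf's list. At an internal node, $y$ *passes* a check if that check has a satisfying tuple $a$ such that $ya_i$ survives at its $i$-th child for every $i$. The label $y$ survives if it passes all ten checks.

**Lemma 8.2.** *Suppose that the soundness conclusion of Lemma 8.1 holds, and that all lists $T_{\mathbf v}$ have size at most $\kappa$. Then the root label survives with probability less than $h^{-5}$.*

*Proof.* Call $(\mathbf v,y)$ *good* if $y$ survives with probability at least $h^{-5}$ in a random subtree rooted at a node carrying $\mathbf v$.

Let $(\mathbf v,y)$ be good, with $|\mathbf v|<D$. By independence, $y$ passes a single check with probability at least $h^{-1/2}$. Put $Y_v=\{b:(\mathbf vv,yb)\text{ is good}\}$. The probability that an extension of $y$ which is not good survives at a child of this check is at most $rh^4h^{-5}$.

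Hence the lists $Y_v$ contain satisfying tuples for at least an $h^{-1/2}-r/h$ fraction of the constraints. By Lemma 8.1, at least an $h^{-1/2}/2$ fraction of the constraints contain a variable with $|Y_v|>h^3$. Let $\mathcal D$ be the distribution of the variable at a random position of a random constraint. Then
$$\mathbb E_{v\sim\mathcal D}|Y_v|\ge h^{5/2}/(2r).$$

If the root were good, induction would show that $\mathbf v\sim\mathcal D^D$ has on average at least $(h^{5/2}/2r)^D>\kappa$ good labels. This is impossible, because every good label at a leaf belongs to its list. ∎

### 8.2 Covering by Small Sets

Let $\mu$ be the distribution on subsets of $[R]$ that includes each element independently with probability $2/\kappa$. The next proof uses an induction in the style of Talagrand [Tal95].

**Lemma 8.3.** *Let $\mathcal U_1,\dots,\mathcal U_\kappa$ be families of subsets of $[R]$, each closed under taking subsets. For $\sigma\colon[R]\to[\kappa]$, let $\operatorname{del}(\sigma)$ be the least size of a set $T$ with $\sigma^{-1}(i)\setminus T\in\mathcal U_i$ for all $i$, or $\infty$ if there is none. For uniform $\sigma$,*
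$$\mathbb E\,2^{-\operatorname{del}(\sigma)}\ge\prod_i\mu(\mathcal U_i).$$

*Proof.* We use induction on $R$, with $\kappa$ fixed. The claim is trivial if $R=0$ or some family is empty. Let $\mathcal U_i^1\subseteq\mathcal U_i^0$ be the families on $[R-1]$ obtained by requiring the last element to be present or absent, respectively. Put $t_i=\mu(\mathcal U_i^1)/\mu(\mathcal U_i^0)$, let $\bar t$ be the average of the $t_i$, and put $\Pi=\prod_i\mu(\mathcal U_i^0)$.

By induction, keeping the last element gives the lower bound $\bar t\,\Pi$, and deleting it gives $\Pi/2$. On the other hand,
$$\prod_i\mu(\mathcal U_i)=\Pi\prod_i\Big(1-\frac2\kappa(1-t_i)\Big)\le\Pi\,e^{-2(1-\bar t)}\le\Pi\max\{\bar t,\tfrac12\}.\qquad∎$$

*Proof of Theorem 5.3.* **Variables.** There is a *block* for each sequence $\mathbf v$ of length $D$, with the labels of a leaf. There is also a block for each pair $(\mathbf v,\psi)$, where $|\mathbf v|<D$ and $\psi$ is a constraint. Its labels are the pairs $(y,a)$, where $y\in[h^4]^{|\mathbf v|}$ and $a$ satisfies $\psi$. Every block has at most $h^{4D+C_2}=R$ labels, which we identify with elements of $[R]$.

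Call the leaves and checks of a tree its *sites*. Their number is a constant $Q$, and each site belongs to a block.

Put $\rho=16R/\kappa=16\kappa^{8/9}$. Each block has a Boolean variable for every $S\subseteq[R]$ of size $\rho$. This is at most $R^\rho=2^{o(\nu)}$ variables per block. The weight of each is the number of pairs (tree, site) belonging to the block, and blocks of weight zero are deleted. Let $w_{\rm tot}=2^{O(\nu)}$ be the total weight, and put $\theta=16w_{\rm tot}/\kappa$.

For $U\subseteq[R]$, let $[U]$ denote the conjunction of the block's variables with $S\supseteq U$. It is a term of rank one.

**A random clause.** Choose a tree, and independently choose a uniform map $\sigma\colon[R]\to[\kappa]$ for every block. Give each label at each node an independent uniform color in $\{0,\dots,10\}$, except that the root label gets a uniform color in $\{1,\dots,10\}$. Define a set $B$ at each site.

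- At a leaf, $B$ consists of the labels of nonzero color.
- At the $j$-th check of a node, $B$ consists of the pairs $(y,a)$ such that $y$ has color $j$ and every $ya_i$ has color $0$ at the corresponding child.

The clause consists of the terms $[B\cap\sigma^{-1}(i)]$, over all sites and all $i\in[\kappa]$. Its width is $Q\kappa=O(\nu)$.

**Completeness.** A satisfying assignment of the CSP determines a label in every block. Make true exactly those variables whose set contains that label. The cost is $(\rho/R)w_{\rm tot}=\theta$.

Start at the root, whose label has nonzero color, and enter the check named by that color. Either the check's label lies in $B$, or the label of some child has nonzero color and we continue from that child. We eventually reach a site whose label lies in $B$. The term containing this label is true. Thus every possible clause is satisfied.

**Soundness.** Fix an assignment of cost at most $w_{\rm tot}/(16Q)=\kappa\theta/(256Q)$. We show that it violates a random clause with probability at least $2^{-O(\kappa)}$.

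Call a block *light* if at most $1/4$ of its variables are true. By Markov's inequality, all sites of the tree lie in light blocks with probability at least $3/4$.

In a light block, let $\mathcal U$ be the family of sets $U$ for which $[U]$ is false. It is closed under taking subsets. A set drawn from $\mu$ has size at most $\rho$ with probability at least $7/8$, and a random extension of it to size $\rho$ is then uniform. Hence $\mu(\mathcal U)\ge\frac78\cdot\frac34>\frac12$.

Apply Lemma 8.3 with every family equal to $\mathcal U$. It gives $\mathbb E\,2^{-\operatorname{del}(\sigma)}\ge2^{-\kappa}$. So with probability at least $2^{-\kappa-1}$ there is a set $T$ with
$$|T|\le\kappa\qquad\text{and}\qquad\sigma^{-1}(i)\setminus T\in\mathcal U\quad\text{for all }i.\tag7$$

For now, condition the map $\sigma$ of every light block on (7), and choose such a $T$ as a function of $\sigma$. Give the other blocks $T=\emptyset$. These lists are independent of the tree. By Lemma 8.2, with probability at least $1/2$, all sites are light and the root label does not survive.

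In this event, consider the following coloring. A surviving label gets color $0$. Any other label gets color $1$ at a leaf, and the index of a failed check at an internal node. Under this coloring, $B\cap T=\emptyset$ at every leaf and $B=\emptyset$ at every check.

The condition that $B\cap T=\emptyset$ at every site depends on at most $Q\kappa(r+1)$ colors. The random coloring therefore satisfies it with probability at least $11^{-Q\kappa(r+1)}$. By (7), every term of the clause is then false.

A fixed tree involves at most $Q$ blocks, so removing the conditioning multiplies our lower bound by at least $2^{-Q(\kappa+1)}$. This proves the bound $2^{-O(\kappa)}$.

The reduction outputs $2^{O(\kappa)}|V|=2^{O(\nu)}$ independent random clauses, where $V$ is the set of Boolean variables and the constant in the exponent is sufficiently large. A union bound over the $2^{|V|}$ assignments completes the proof. ∎

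*Proof of Theorem 1.2.* Combine Theorem 5.3 with Lemma 6.1, taking $k=1$ and using part (a). The gap is $\Omega(\nu)=\Omega(n)$. The bound for circuits follows as in Theorem 1.1.

In the Yes case, some completion of $f$ has KT complexity and $O(s)$-time Kolmogorov complexity $O(s)$. In the No case, every completion has Kolmogorov complexity $\Omega(ns)$. Listing the labelled domain gives an instance of MINLT. ∎

## A The Linear Barrier

The following argument adapts those of [ABX08], [HN21] and [Hir22, Appendix A] to hypotheses of unbounded running time. We include it to explain the optimality claim.

**Proposition A.1.** *There is a constant $C$ with the following property. Suppose that a randomized polynomial-time reduction maps $\varphi$ to a sampler of labelled $n$-bit examples and a unary parameter $s\ge|\varphi|$, where $n$ and $s$ depend only on $\varphi$. Suppose that with probability at least $0.99$:*

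- *if $\varphi$ is satisfiable, some program of size $s$ predicts every label;*
- *otherwise, every program of size $Cns$ errs with probability at least $1/4$.*

*Then $\mathsf{NP}\subseteq\mathsf{SZK}$, and the polynomial hierarchy collapses.*

The reduction of Theorem 1.1 satisfies these conditions on $n$ and $s$.

*Proof.* Run the reduction once, and draw $t=10s$ examples $(X_i,B_i)$. Consider the sum of Shannon entropies
$$h=\sum_{i\le t}\mathrm H(B_i\mid X_{\le i},B_{<i}).$$

Suppose that $\varphi$ is satisfiable. Let $M$ be the first perfect predictor of size at most $s$, or $\bot$ if there is none. The chain rule gives
$$h\le\mathrm H(M)+\sum_i\mathrm H(B_i\mid M,X_i)\le s+2+t/100\le t/8.$$

Suppose that $\varphi$ is unsatisfiable. Given $\varphi$ and the earlier examples, exhaustive search finds the most likely value of $B_i$ from $X_i$. This is a program of size $t(n+1)+O(|\varphi|)\le Cns$. Given the coins of the reduction, the next example is independent of the earlier ones, so this predictor errs with probability at least $0.99/4$. Binary entropy is at least twice the error of the best guess, and hence $h\ge0.49t$.

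Finally, $h$ is the difference between the entropies of two efficiently samplable distributions: the product over $i$ of the laws of $(X_{\le i},B_{\le i})$, and the product of the laws of $(X_{\le i},B_{<i})$. Appending $\lceil t/4\rceil$ uniform bits to the second reduces SAT to Entropy Difference, which is in $\mathsf{SZK}$ [GV99]. ∎

## References

[ABX08] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS 2008.

[AS03] S. Arora, M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 2003.

[BCCGP16] J. Bootle, A. Cerulli, P. Chaidos, J. Groth, C. Petit. Efficient zero-knowledge arguments for arithmetic circuits in the discrete log setting. EUROCRYPT 2016.

[DFKRS11] I. Dinur, E. Fischer, G. Kindler, R. Raz, S. Safra. PCP characterizations of NP: toward a polynomially-small error-probability. *Comput. Complexity*, 2011.

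[DG15] I. Dinur, V. Guruswami. PCPs via the low-degree long code and hardness for constrained hypergraph coloring. *Israel J. Math.*, 2015.

[DGKR05] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.*, 2005.

[DHK15] I. Dinur, P. Harsha, G. Kindler. Polynomially low error PCPs with polyloglog n queries via modular composition. STOC 2015.

[Fei98] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.

[Gao26] S. Gao. Mathematics and efficiency of Song's CVP hardness reduction. arXiv:2610.39211, 2026.

[GRT26] V. Guruswami, X. Ren, S. Tang. Strong inapproximability for a promise rank problem. arXiv:2605.11545, 2026.

[GV99] O. Goldreich, S. Vadhan. Comparing entropies in statistical zero knowledge with applications to the structure of SZK. CCC 1999.

[Hir22] S. Hirahara. NP-hardness of learning programs and partial MCSP. FOCS 2022; ECCC TR22-119.

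[HIR23] Y. Huang, R. Ilango, H. Ren. NP-hardness of approximating meta-complexity: a cryptographic approach. STOC 2023.

[HKSS24] P. Harsha, M. Kumar, R. Saptharishi, M. Sudan. An improved line-point low-degree test. FOCS 2024; arXiv:2311.12752.

[HLW06] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS*, 2006.

[HN21] S. Hirahara, M. Nanashima. On worst-case learning in relativized Heuristica. FOCS 2021.

[HN26] S. Hirahara, M. Nanashima. A sharp characterization of Pessiland. ECCC TR26-052, revision 1, 2026.

[Ko91] K.-I Ko. On the complexity of learning minimum time-bounded Turing machines. *SIAM J. Comput.*, 1991.

[KS17] S. Khot, R. Saket. Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors. *SIAM J. Comput.*, 2017.

[LY94] C. Lund, M. Yannakakis. On the hardness of approximating minimization problems. *J. ACM*, 1994.

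[NN93] J. Naor, M. Naor. Small-bias probability spaces: efficient constructions and applications. *SIAM J. Comput.*, 1993.

[Tal95] M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.

[Uhl92] D. Uhlig. Networks computing Boolean functions for multiple input values. In *Boolean Function Complexity*, Cambridge University Press, 1992.
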